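\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{quotedtheorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\EE}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\Ncal}{\mathcal N}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Be}{Beta}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\title{A short proof of the Gaussian approximation for\\
Lyapunov exponents of truncated orthogonal products}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Dong's non-asymptotic Gaussian approximation
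for the first $k$ Lyapunov exponents of a product of independent
truncated Haar orthogonal matrices. The proof treats one exponent at a
time, and the only limit theorem it uses is the one-dimensional
Berry--Esseen inequality. It also lowers the factor $Ck^{7/4}$ in the
error bound to $10k$.
\end{abstract}

\section{Introduction}
\subsection{Model and main results}
Fix positive integers $n$, $N$ and $l_1,\ldots,l_N$. Choose
$R_i\in\mathrm O(n+l_i)$ independently according to Haar measure,
write $A_i$ for the top-left $n\times n$ corner of $R_i$, and form
\[
 X_{N,n}=A_N\cdots A_1.
\]
With singular values $s_1\ge s_2\ge\cdots$, the Lyapunov exponents of
this product and the vector of the first $k$ of them are
\[
 \lambda_j=\frac1N\log s_j(X_{N,n}),\qquad
 \Lambda_k=(\lambda_1,\ldots,\lambda_k)^{\mathsf T}.
\]

The approximating Gaussian law is built from the mean and the variance
of $\log\Be(m/2,l_i/2)$. In terms of $\psi=\Gamma'/\Gamma$ and
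$\psi_1=\psi'$, these are
\[
 \mu_{m,l_i}=\psi(m/2)-\psi((m+l_i)/2),\qquad
 \sigma_{m,l_i}=\psi_1(m/2)-\psi_1((m+l_i)/2).
\]
Put $\sigma_{N,n,j}=\sum_{i=1}^N\sigma_{n-j+1,l_i}$ and
\[
 \mu_{n,\boldsymbol l}
   =\frac1{2N}\Bigl(\sum_{i=1}^N\mu_{n-j+1,l_i}\Bigr)_{1\le j\le k},
 \qquad
 \Sigma_{n,\boldsymbol l}
   =\frac1{4N^2}\diag(\sigma_{N,n,1},\ldots,\sigma_{N,n,k}).
\]
Random vectors in $\RR^k$, or their laws, are compared in the distance
\[
 d(Y,Z)=\sup\bigl\{\abs{\Prob(Y\in D)-\Prob(Z\in D)}:
          D\subset\RR^k\text{ convex and Borel}\bigr\}.
\]

\begin{theorem}\label{thm:main}
Let $1\le k\le n$ and $l=\min_i l_i\ge1$. For every $N\ge1$,
\begin{equation}\label{eq:main}
 d\bigl(\Lambda_k,\Ncal(\mu_{n,\boldsymbol l},\Sigma_{n,\boldsymbol l})\bigr)
 \le10k\sqrt{\frac{n(n+l)}{Nl}}
 \left[\log(en)+\log\left(e+\sqrt{\frac{Nl}{n(n+l)}}\right)\right].
\end{equation}
\end{theorem}

\begin{remark}
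Theorem~1.1 of Dong~\cite{Dong} is the same inequality, under the same
hypotheses, with $Ck^{7/4}$ in place of $10k$ for a universal constant
$C$. It therefore follows from Theorem~\ref{thm:main}, with $C=10$.
\end{remark}

\begin{remark}
Since $k\le n$, the right side of \eqref{eq:main} is at most
$10(3+\log(e+\omega))/\omega$, where
\[
 \omega=\frac1{k\log(en)}\sqrt{\frac{Nl}{n(n+l)}}.
\]
The error thus vanishes when $N\gg k^2(n+n^2/l)\log^2(en)$. The
corresponding condition in \cite{Dong} has $k^{7/2}$ instead of $k^2$.
\end{remark}

\subsection{Prior Work}
For fixed $n$ and identically distributed factors, the convergence of
the exponents goes back to Furstenberg and Kesten~\cite{FK} and
Oseledec~\cite{Ose}. Newman~\cite{Newman} used rotational invariance
to compute the limits. Forrester~\cite{Forrester} found the limits and
the variances for truncated Haar matrices, and Reddy~\cite{Reddy}
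proved a joint central limit theorem for isotropic factors, expressed
through the diagonal of the QR decomposition. When $n$ grows with $N$,
Gaussian fluctuations require a long product. For complex Ginibre
factors, the transition at $N$ of order $n$ was described by Akemann,
Burda and Kieburg~\cite{ABK} and by Liu, Wang and Wang~\cite{LWW}.

The closest works are those of Hanin and Paouris~\cite{HP}, who
obtained a non-asymptotic joint approximation for real Gaussian
factors, and of Dong~\cite{Dong}, who carried their method over to the
present model. Both compare the partial sums
$\lambda_1+\cdots+\lambda_j$ with logarithmic volumes and then work
with all $k$ coordinates at once. This takes a small-ball estimate for
volumes of random projections, the multivariate Berry--Esseen theorem
of Bentkus~\cite{Bentkus}, a perturbation inequality that rests on the
Gaussian surface area of convex sets, and a bound on the inverse
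covariance of the partial sums. Dong derives the required moments from
Skorski's tail bounds for Beta variables~\cite{Skorski}. The recent
preprints \cite{Ling,Zhilova} sharpen the multivariate Berry--Esseen
theorem, the second also for independent coordinates. They concern
only that one ingredient.

We keep the plan of Hanin and Paouris, which is to replace singular
values by the growth of a frame, but need none of the ingredients just
listed. There are two reasons. First, each singular value can be
compared directly with one diagonal entry of a QR decomposition, and
the loss in either direction is one coordinate of a random unit vector
(Lemma~\ref{lem:compare}). Second, these diagonal entries are
independent, and a convex set meets each line in an interval, so the
approximation can be done one coordinate at a time
(Lemma~\ref{lem:convex}). The moment bound comes from the fourth
cumulant (Lemma~\ref{lem:moments}).

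Several of the ideas are borrowed. Lemma~\ref{lem:qr} is known
\cite[Section~4]{Reddy}. Its proof, and that of the variance bound in
Lemma~\ref{lem:moments}, are the ones in \cite{Dong}, included to keep
the article self-contained. The case $j=1$ of Lemma~\ref{lem:compare}
is the argument sketched in \cite[Section~3]{HP}. That a Haar rotation
followed by a QR decomposition reveals singular values was shown in
numerical linear algebra by Demmel, Dumitriu and Holtz~\cite{DDH}; see
also \cite{BDDR}. Those papers estimate whole blocks of the triangular
factor through the least singular value of a Haar submatrix, and
Lemma~\ref{lem:compare} is an elementary variant for a single entry.
Lemma~\ref{lem:convex} combines Lindeberg's replacement
idea~\cite{Lindeberg} with the usual enlargement and shrinking of a
test set.

\subsection{Outline of remainder of the article}
Section~\ref{sec:qr} identifies the law of the QR diagonal, and
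Section~\ref{sec:moments} bounds the moments of its increments.
Section~\ref{sec:compare} links the diagonal to the singular values.
The proof ends in Section~\ref{sec:completion}.
Section~\ref{sec:extensions} applies the same argument to unitary,
rectangular and Gaussian factors.

\medskip
\noindent\textbf{Notation.} We write $\norm\cdot$ for the Euclidean
norm, $\norm\cdot_\infty$ for the maximum norm and $P_E$ for the
orthogonal projection onto $E$. For a matrix $M$, let $r_j(M)$ be the
distance from its $j$th column to the span of the earlier columns. If
$M$ has full column rank, this is the $j$th diagonal entry of the
triangular factor in its QR decomposition, which we always take with
positive diagonal.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}
We use two standard properties of Haar measure. Given any collection of
the other columns, a column of a Haar matrix is uniform on the unit
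sphere of their orthogonal complement; that is, it is distributed as
$g/\norm g$ with $g$ standard Gaussian in that subspace. Also, $A_iV$
has the law of $A_i$ for each fixed $V\in\mathrm O(n)$, because
$R_i\diag(V,I_{l_i})$ is again Haar distributed. The one theorem we
quote is the following.

\begin{quotedtheorem}[Berry--Esseen]
Let $\xi_1,\ldots,\xi_N$ be independent real random variables with
finite third moments, and suppose that their sum $S$ has variance
$\sigma>0$. If $W\sim\Ncal(\EE S,\sigma)$, then
\begin{equation}\label{eq:BE}
 \sup_{x\in\RR}\abs{\Prob(S\le x)-\Prob(W\le x)}
 \le\sigma^{-3/2}\sum_{i=1}^N\EE\abs{\xi_i-\EE\xi_i}^3.
\end{equation}
\end{quotedtheorem}
See \cite{vanBeek,Shevtsova} for this inequality with constants below
one. Any other absolute constant would affect only the numerical
constants in our bounds.

\subsection{Independent log-Beta increments}\label{sec:qr}
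\begin{lemma}\label{lem:qr}
Almost surely $X_{N,n}$ is invertible and
\[
 \log r_j(X_{N,n})^2=\sum_{i=1}^NT_{ij},\qquad1\le j\le n,
\]
where the variables $T_{ij}\sim\log\Be((n-j+1)/2,l_i/2)$ are mutually
independent.
\end{lemma}

\begin{proof}
Consider one factor $A_i$. Let $u_1,u_2,\ldots$ be the columns of
$R_i$, so that the columns of $A_i$ are $P_Eu_1,\ldots,P_Eu_n$ with
$E=\RR^n\times\{0\}$. Condition on $u_1,\ldots,u_{j-1}$ and let $F$ be
their orthogonal complement. Then $E\cap F$ is the orthogonal
complement in $E$ of the first $j-1$ columns of $A_i$, and so
$r_j(A_i)=\norm{P_{E\cap F}u_j}$. If these $j-1$ columns are linearly
independent, $E\cap F$ has dimension $n-j+1$ and codimension $l_i$ in
$F$. As $u_j$ is a normalized Gaussian vector in $F$, the conditional
law of $r_j(A_i)^2$ is then $\Be((n-j+1)/2,l_i/2)$. By induction on
$j$, the variables $r_j(A_i)^2$ are almost surely positive and are
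independent with these laws.

Now set $Q_0=I_n$ and take successive QR decompositions
$A_iQ_{i-1}=Q_iU_i$. Given $A_1,\ldots,A_{i-1}$, the matrix
$A_iQ_{i-1}$ has the law of $A_i$. Hence the variables
$T_{ij}=\log(U_i)_{jj}^2$ have the stated joint law. Finally,
$X_{N,n}=Q_NU_N\cdots U_1$, and the diagonals of upper triangular
matrices multiply.
\end{proof}

\subsection{Centered moments}\label{sec:moments}
\begin{lemma}\label{lem:moments}
If $T\sim\log\Be(a,b)$ with $a\ge1/2$ and $b>0$, then
\[
 \Var T\ge\frac1a-\frac1{a+b},\qquad
 \EE\abs{T-\EE T}^3\le8\Var T.
\]
\end{lemma}

\begin{proof}
For $z>-a$ we have
$\log\EE e^{zT}=\log\Gamma(a+z)-\log\Gamma(a+b+z)+\text{const}$. Put
$h(q)=(a+q)^{-2}-(a+b+q)^{-2}$. Since
$\psi_1(x)=\sum_{q\ge0}(x+q)^{-2}$, the second and fourth cumulants of
$T$ are
\[
 \kappa_2=\sum_{q\ge0}h(q),\qquad
 \kappa_4=6\sum_{q\ge0}h(q)\bigl[(a+q)^{-2}+(a+b+q)^{-2}\bigr]
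 \le48\kappa_2.
\]
As $h$ decreases, $\kappa_2\ge\int_0^\infty h=1/a-1/(a+b)$. Moreover
$\kappa_2\le\psi_1(1/2)=\pi^2/2<5$, so
$\EE(T-\EE T)^4=\kappa_4+3\kappa_2^2\le63\kappa_2$. By Cauchy--Schwarz,
$\EE\abs{T-\EE T}^3\le\sqrt{63}\,\kappa_2$.
\end{proof}

\subsection{Comparison with singular values}\label{sec:compare}
\begin{lemma}\label{lem:compare}
Let $M$ be a fixed real matrix with $n$ columns, let
$1\le j\le\operatorname{rank}M$, and let $\Theta$ be Haar distributed
in $\mathrm O(n)$. For $0<\varepsilon<n^{-1/2}$, with probability at
least $1-2\varepsilon\sqrt n$,
\[
 \varepsilon s_j(M)\le r_j(M\Theta)\le\varepsilon^{-1}s_j(M).
\]
\end{lemma}

\begin{proof}
If $\theta$ is uniform on the unit sphere of a space of dimension
$m\le n$ and $x\ne0$ is a fixed vector in that space, then
\begin{equation}\label{eq:sphere}
 \Prob\bigl(\abs{\langle x,\theta\rangle}<\varepsilon\norm x\bigr)
 =\Prob\left(\abs{g_1}<
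     \varepsilon\sqrt{\frac{g_2^2+\cdots+g_m^2}{1-\varepsilon^2}}\right)
 \le\varepsilon\sqrt{\frac{n-1}{1-\varepsilon^2}}
 \le\varepsilon\sqrt n.
\end{equation}
Here the $g_i$ are independent standard Gaussians, and we used
$\Prob(\abs{g_1}<s)\le s$ and Jensen's inequality. Write
$\theta_1,\ldots,\theta_n$ for the columns of $\Theta$, and let
$H=\operatorname{span}(M\theta_1,\ldots,M\theta_{j-1})$. Thus
$r=r_j(M\Theta)$ is the distance from $M\theta_j$ to $H$.

\emph{Lower bound.} Condition on $\theta_1,\ldots,\theta_{j-1}$. Since
$\dim H<j$, the span of the first $j$ left singular vectors of $M$
contains a unit vector $w\perp H$. The vector $x=M^{\mathsf T}w$ is
orthogonal to $\theta_1,\ldots,\theta_{j-1}$, has norm at least
$s_j(M)$, and satisfies
\[
 r\ge\abs{\langle w,M\theta_j\rangle}=\abs{\langle x,\theta_j\rangle}.
\]
By \eqref{eq:sphere}, $\Prob(r<\varepsilon s_j(M))\le\varepsilon\sqrt n$.

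\emph{Upper bound.} Condition instead on
$\theta_{j+1},\ldots,\theta_n$. Their orthogonal complement has
dimension $j$, so we can fix in it a unit vector $y$ orthogonal to the
first $j-1$ right singular vectors of $M$. As $y$ is a combination of
$\theta_1,\ldots,\theta_j$, we have
$My\in\langle y,\theta_j\rangle M\theta_j+H$, and hence
\[
 \abs{\langle y,\theta_j\rangle}\,r\le\norm{My}\le s_j(M).
\]
By \eqref{eq:sphere},
$\Prob(r>\varepsilon^{-1}s_j(M))\le\varepsilon\sqrt n$.
\end{proof}

\subsection{Completion of proof of Theorem~\ref{thm:main}}
\label{sec:completion}
The last lemma passes from intervals to convex sets.

\begin{lemma}\label{lem:convex}
Let $Y$ and $G$ be random vectors in $\RR^k$, each with independent
coordinates. Suppose that each $G_j$ has a density bounded by $\rho$,
and that $\abs{\Prob(Y_j\in J)-\Prob(G_j\in J)}\le\eta$ for all $j$ and
all intervals $J$. Then, for any random vector $Z$ defined jointly
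with $Y$ and any $t>0$,
\[
 d(Z,G)\le k\eta+2kt\rho+\Prob(\norm{Z-Y}_\infty>t).
\]
\end{lemma}

\begin{proof}
Take $G$ independent of $Y$, and replace $Y_j$ by $G_j$ for one $j$
after another. With the other coordinates fixed, membership in a convex
set confines the $j$th coordinate to an interval. Each replacement
therefore changes its probability by at most $\eta$, which gives
$d(Y,G)\le k\eta$.

To bound $d(Z,G)$ it suffices to test compact convex sets $D$, by inner
regularity and because the convex hull of a compact set is compact. Let
$K=[-t,t]^k$, $D^+=D+K$ and $D^-=\{x:x+K\subset D\}$. With
$p=\Prob(\norm{Z-Y}_\infty>t)$,
\begin{equation}\label{eq:sandwich}
 \Prob(Y\in D^-)-p\le\Prob(Z\in D)\le\Prob(Y\in D^+)+p.
\end{equation}
The cube $K$ is the sum of the segments $K_j=[-t,t]e_j$ on the
coordinate axes. So $D^+$ arises from $D$ by the $k$ steps
$B\mapsto B+K_j$, and $D^-$ by the $k$ steps
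$B\mapsto\{x:x+K_j\subset B\}$. Step $j$ preserves compactness and
convexity, and on each line parallel to $e_j$ it adds or removes a set
of length at most $2t$. By Fubini's theorem it changes $\Prob(G\in B)$
by at most $2t\rho$. Hence both numbers $\Prob(Y\in D^\pm)$ are within
$k\eta+2kt\rho$ of $\Prob(G\in D)$, and \eqref{eq:sandwich} gives the
claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $v=Nl/(n(n+l))$. We may assume $v>1$, since otherwise the right
side of \eqref{eq:main} exceeds one. Let $\Theta$ be Haar distributed
in $\mathrm O(n)$ and independent of $X_{N,n}$. For $j\le k$ set
\[
 Z_j=\log s_j(X_{N,n})^2=2N\lambda_j,\qquad
 Y_j=\log r_j(X_{N,n}\Theta)^2,
\]
and let $G\sim\Ncal(2N\mu_{n,\boldsymbol l},4N^2\Sigma_{n,\boldsymbol l})$.
Dilations preserve convexity, so the left side of \eqref{eq:main} is
$d(Z,G)$.

The matrix $X_{N,n}\Theta$ has the law of $X_{N,n}$. By
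Lemma~\ref{lem:qr}, the $Y_j$ are independent, and $Y_j$ is distributed
as $\sum_iT_{ij}$, which has the mean and variance of $G_j$. By
Lemma~\ref{lem:moments},
\[
 \sigma_{N,n,j}\ge\sum_{i=1}^N\frac{2l_i}{(n-j+1)(n-j+1+l_i)}\ge v,
 \qquad
 \sum_{i=1}^N\EE\abs{T_{ij}-\EE T_{ij}}^3\le8\sigma_{N,n,j}.
\]
By \eqref{eq:BE}, the distribution functions of $Y_j$ and $G_j$ differ
by at most $8/\sqrt v$. Thus Lemma~\ref{lem:convex} applies with
$\eta=16/\sqrt v$ and $\rho=1/(2\sqrt v)$. Take $t=\log(nv)$.
Lemma~\ref{lem:compare}, used conditionally on $X_{N,n}$ with
$\varepsilon=e^{-t/2}=(nv)^{-1/2}$, gives
$\Prob(\abs{Z_j-Y_j}>t)\le2/\sqrt v$ for each $j$. Therefore
\begin{equation}\label{eq:final}
 d(Z,G)\le\frac k{\sqrt v}\bigl(18+\log(nv)\bigr)
 \le\frac{10k}{\sqrt v}\bigl[\log(en)+\log(e+\sqrt v)\bigr],
\end{equation}
where the last step uses $8+\log v\le10\log(e+\sqrt v)$.
\end{proof}

\section{Extensions of the main theorem}\label{sec:extensions}
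In the derivation of \eqref{eq:final}, the number $v>1$ served only as
a lower bound for the variances of the $Y_j$. The argument therefore
adapts to other invariant factors whose QR diagonals obey the analogues
of Lemmas~\ref{lem:qr} and~\ref{lem:moments}.

\subsection{Unitary and rectangular truncations}
Let $\mathbb F=\RR$ with $\beta=1$, or $\mathbb F=\mathbb C$ with
$\beta=2$. Fix positive integers $n_0,\ldots,n_N$ and $l_1,\ldots,l_N$
with $n_{i-1}\le n_i+l_i$. Take independent Haar orthogonal or unitary
matrices over $\mathbb F$ of sizes $n_i+l_i$, and let $A_i$ be their
top-left $n_i\times n_{i-1}$ corners. Define $\Lambda_k$ from
$X=A_N\cdots A_1$ as before. The next statement gives the Gaussian
approximations of \cite[Section~3]{Dong} with $k$ in place of
$k^{7/4}$.

\begin{theorem}
Let $1\le k\le\min_{0\le i\le N}n_i$. For $i\le N$ and $j\le k$, take
independent variables
$T_{ij}\sim\log\Be(\beta(n_i-j+1)/2,\beta l_i/2)$. Let $\mu$ and
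$\Sigma$ be the mean and covariance of
$(2N)^{-1}(\sum_iT_{ij})_{j\le k}$, and let $v=\sum_i\Var T_{i1}$. Then
\[
 d\bigl(\Lambda_k,\Ncal(\mu,\Sigma)\bigr)
 \le\frac{10k}{\sqrt v}\bigl[\log(en_0)+\log(e+\sqrt v)\bigr],
 \qquad
 v\ge\frac2\beta\sum_{i=1}^N\frac{l_i}{n_i(n_i+l_i)}.
\]
\end{theorem}

\begin{proof}
In the proof of Lemma~\ref{lem:qr}, let $Q_0$ consist of the first $k$
columns of $I_{n_0}$, and use thin QR decompositions. Given the earlier
factors, $A_iQ_{i-1}$ is distributed as the first $k$ columns of $A_i$.
For $E=\mathbb F^{n_i}\times\{0\}$ and $j\le k$, the space $E\cap F$
has real dimension $\beta(n_i-j+1)$ and real codimension $\beta l_i$ in
$F$. Hence $\operatorname{rank}X\ge k$ almost surely, and
$(\log r_j(X)^2)_{j\le k}$ has the law of $(\sum_iT_{ij})_{j\le k}$.

Lemma~\ref{lem:moments} applies to every $T_{ij}$ and gives the lower
bound on $v$. The terms $h(q)$ in its proof decrease in $a$, so
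$\sum_i\Var T_{ij}\ge v$ for all $j\le k$. Lemma~\ref{lem:compare}
allows rectangular matrices, and we use it with $n=n_0$. Its proof
works over $\mathbb C$ with $M^*$ in place of $M^{\mathsf T}$, because
the probability in \eqref{eq:sphere} then equals
$1-(1-\varepsilon^2)^{m-1}\le n\varepsilon^2\le\varepsilon\sqrt n$.
Thus \eqref{eq:final} holds with $n=n_0$ when $v>1$. For $v\le1$ the
bound is trivial.
\end{proof}

\subsection{Gaussian matrix products}
For real Gaussian factors, the bound in \cite[Theorem~1.3]{HP} is also
proportional to $k^{7/4}$, and \cite[Remark~1.4]{HP} leaves open
whether this power can be lowered. Our argument lowers it to one.

\begin{theorem}
Let $A_1,\ldots,A_N$ be independent $n\times n$ matrices with
independent $\Ncal(0,1/n)$ entries, and define $\Lambda_k$ from
$A_N\cdots A_1$, where $1\le k\le n$. With $a_j=(n-j+1)/2$, put
$\mu_j=\frac12(\psi(a_j)+\log(2/n))$ and
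$\Sigma=(4N)^{-1}\diag(\psi_1(a_1),\ldots,\psi_1(a_k))$. Then
\[
 d\bigl(\Lambda_k,\Ncal(\mu,\Sigma)\bigr)
 \le k\sqrt{\frac nN}\,(18+\log N).
\]
\end{theorem}

\begin{proof}
Given the earlier columns, $r_j(A_i)^2$ has the law of
$\chi^2_{n-j+1}/n$. Since $A_i$ is right orthogonally invariant, the
proof of Lemma~\ref{lem:qr} yields independent increments
$T_{ij}\sim\log(\chi^2_{n-j+1}/n)$. For these,
\[
 \log\EE e^{zT_{ij}}=\log\Gamma(a_j+z)-\log\Gamma(a_j)+z\log(2/n).
\]
The proof of Lemma~\ref{lem:moments}, with the terms containing $b$
deleted, gives $\Var T_{ij}\ge1/a_j\ge2/n$ and the same third-moment
bound. For $N>n$, use the first inequality in \eqref{eq:final} with
$v=N/n$. For $N\le n$ the bound is trivial.
\end{proof}

\end{document}
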